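# Fundamental Limits of Over-the-Air Model Aggregation at Every Bandwidth Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air computation (AirComp) delivers the sum of $K$ local updates to a federated learning (FL) server in one channel use per model parameter, with a relative error that decays as $1/K$. We study what arbitrary codes can achieve with $b$ channel uses per parameter, for any real $b>0$. For independent Gaussian updates and per-device signal-to-noise ratio (SNR) $P$, we prove that the optimal relative mean squared error is asymptotic to $K^{\kappa(b)}P^{-b}$ as $P\to\infty$. The exponent $\kappa$ is explicit, piecewise linear, and discontinuous at $b=1$. For each $b$, we also determine the optimal error at all $K$ and $P$ to within a factor $O(\log^3K)$. In particular, any bandwidth compression removes the $1/K$ gain of AirComp, and the cut-set bound is loose by a power of $K$ for every $b<2$ other than $b=1$. The upper bound comes from a hybrid analog and lattice scheme. The main tool for the lower bounds is an entropy inequality that rescales the source and the channel separately.

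## I. Introduction

In wireless FL, edge devices repeatedly send high-dimensional updates to a server that needs only their sum. AirComp uses the superposition of radio signals to form this sum in the channel [2]–[4]. The standard design is uncoded: each device transmits a scaled copy of its update. A model of dimension $d$ then takes $d$ channel uses per round, however many devices take part.

Fang et al. [1] use this design for their federated zeroth-order algorithm, FedZO. They prove that its noise-free convergence rate survives when the receive SNR is large enough. This leaves two questions about the aggregation step itself. If $d$ channel uses are too many, can a code use fewer and keep the benefit of many devices? If the SNR is too low, how much accuracy can extra channel uses buy?

Both questions belong to the problem of computing a Gaussian sum over a Gaussian multiple-access channel, posed by Nazer and Gastpar [5], [6]. Uncoded transmission is optimal when the bandwidth ratio $b$ equals one. At integer $b\ge2$, their lattice scheme meets the cut-set bound at high SNR. At non-integer ratios, including the whole compression range $b<1$, the dependence of the optimal error on the number of devices has, to our knowledge, been open.

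### A. Main Contributions

The main difficulty is the converse. It must cover nonlinear encoders whose block length is far larger than $K$, so the central limit theorem does not apply. Our results are as follows.

- We give a scheme with error at most $K^{\kappa(b)}(P+1/K)^{-b}$ for every real $b>0$. At $b=1/2$, it carries two sums per channel use with error at most $P^{-1/2}$, for any number of devices.
- We prove three non-asymptotic lower bounds for arbitrary codes. They show that the scheme is asymptotically optimal at high SNR, including the leading constant, for every $K$ and $b$. At every SNR, it is optimal to within a factor $O(\log^3K)$ that is otherwise dependent only on $b$.
- At fixed SNR, we show that the error can vanish as $K\to\infty$ if and only if $b\ge1$. For $b<1/2$, a fraction $1-2b$ of the aggregate's energy is necessarily lost. For $1\le b<2$, coding gains only a factor that is bounded independently of the SNR.

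### B. Related Works

The closest result is [6, Theorem 3], which treats integer $b$ by the modulo-lattice modulation of Kochman and Zamir [7]. Theorem 1 recovers it. Linear functions of two correlated sources are studied in [8], and compression by sparsification and linear projection is proposed for FL in [4]. Lower bounds for over-the-air estimation and optimization appear in [9], [10]. The degrees of freedom of AirComp in a multi-antenna network are found in [11].

Our scheme combines known ideas. Its analog and digital layers are arranged as in Mittal and Phamdo [12]. Decoding a sum through a common linear code goes back to Körner and Marton [13]. Its analysis uses lattice Gaussian sampling [14] and the simulation argument of [15], and the decoding condition is analogous to that of [16].

In the converse, adding auxiliary noise to the source follows Ozarow [17] and Reznic, Feder and Zamir [18]. We use the submodularity of the entropy of sums [19] and the Blachman–Stam inequality [20]. Tracking entropy between scales under convolution is an idea from the work of Hochman and Varjú [21], [22]. The step that we believe is new is Lemma 3, together with its use for distributed computation.

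### C. Organization

Section II states the problem and the scheme. Section III gives the main theorems, and Section IV applies them to large networks. Section V concludes. All proofs are in the Appendix.

**Notation:** Logarithms are natural, $x^+=\max\{x,0\}$, and $x[i{:}j]$ is a range of coordinates. We write $h$ for differential entropy and $\operatorname{mmse}(A\mid B)=\mathbb E\|A-\mathbb E[A\mid B]\|^2$. The symbol $c_b$ denotes a positive constant that depends only on $b$ and may change between occurrences.

## II. Over-the-Air Aggregation

### A. Problem Formulation

Device $k\in\{1,\dots,K\}$ holds an update $A_k\sim\mathcal N(0,I_d)$, and the updates are independent. The server wants $T=\sum_kA_k$. All parties share a random variable $\omega$, independent of the updates and the noise. Private randomness can be included in $\omega$.

A code consists of measurable encoders $X_k=\phi_k(A_k,\omega)\in\mathbb R^n$ with $\mathbb E\|X_k\|^2\le nP$, and a decoder $\hat T=\psi(Y,\omega)$, where
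$$Y=\sum_{k=1}^KX_k+Z,\qquad Z\sim\mathcal N(0,I_n).\tag{1}$$
Its distortion is the relative mean squared error
$$D=\frac{\mathbb E\|T-\hat T\|^2}{Kd}.\tag{2}$$
Let $D^\star=D^\star(K,P,b)$ be the infimum of $D$ over all $d$, all $n\le bd$, and all codes.

**Remark 1.** Channel (1) is the real-valued form of the uplink in [1] after device scheduling and channel inversion, with $P$ the receive SNR. The lower bounds also apply to heterogeneous, correlated updates $g_k+\sigma A_k$, where $(g_1,\dots,g_K)$ is arbitrary and independent of the $A_k$. Indeed, placing the $g_k$ in $\omega$ shows that the squared error of the sum is at least $\sigma^2KdD^\star$.

### B. Preliminaries on Known Bounds

Moving the updates of $K-k$ devices into $\omega$ turns a code for $K$ devices into one for $k$ devices. Hence
$$K\,D^\star(K,P,b)\ge k\,D^\star(k,P,b),\qquad 1\le k\le K.\tag{3}$$
Comparing the Gaussian rate-distortion function with the sum capacity of $k$ devices gives the cut-set bound
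$$D^\star\ge\frac kK(1+kP)^{-b},\qquad 1\le k\le K.\tag{4}$$
For $b\ge1$, the uncoded scheme $X_k=\sqrt PA_k$ achieves $(1+KP)^{-1}$, which meets (4) at $b=1$. For $b<1$, linear encoders have $D\ge1-b$, because the optimal estimate lies in a subspace of dimension at most $n$. For integer $b$, the scheme of [6] gives
$$D^\star\le K^{-1}(P+1/K)^{-b}.\tag{5}$$

### C. Hybrid Lattice Scheme

The scheme imitates a jointly Gaussian *test system*. Fix $n\ne d$ and $\delta\in(0,1)$. Put
$$(m,\ell)=\begin{cases}(d-n,\ n),&n<d,\\(d,\ n-d),&n>d,\end{cases}\qquad c=\max\{m,\ell\}.$$
Here $m$ source coordinates are quantized, and $\ell$ channel uses carry the lattice layer. For independent $A\sim\mathcal N(0,I_d)$ and $G\sim\mathcal N(0,I_c)$, define
$$U=\big(\sqrt{1-\delta}\,A[1{:}m]+\sqrt\delta\,G[1{:}m],\ \ G[m{+}1{:}c]\big),\tag{6}$$
$$X=\begin{cases}\sqrt{P_1}\,A[m{+}1{:}d]+\sqrt{P-P_1}\,U[1{:}n],&n<d,\\[2pt]\sqrt P\,\big(U[1{:}\ell],\ \delta^{-1/2}(A-\sqrt{1-\delta}\,U[1{:}d])\big),&n>d.\end{cases}\tag{7}$$
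In the first case $P_1=(1/\delta-1)/K$, and we require $P_1<P$. In both cases $U\sim\mathcal N(0,I_c)$ and $\mathbb E\|X\|^2=nP$. The test system consists of $K$ independent copies $(A_k,U_k,X_k)$, the output (1), and the sum $V=\sum_kU_k$.

The code works on $r$ stacked copies of this system, written in bold.

> **Algorithm 1: Hybrid lattice aggregation**
>
> **Input:** a lattice $\Lambda\subset\mathbb R^{rc}$, a decoding set $\mathcal R\subset\mathbb R^{rc}$, and shared independent uniform cosets $\theta_1,\dots,\theta_K\in\mathbb R^{rc}/\Lambda$.
>
> 1. Device $k$ samples $\mathbf U_k$ from its test-system law given $\mathbf A_k$ and given $\mathbf U_k\bmod\Lambda=\theta_k$. This law is a discrete Gaussian on the coset.
> 2. It forms $\mathbf X_k$ by (7). It transmits $\mathbf X_k$ if $\|\mathbf X_k\|^2\le rnP$, and zero otherwise.
> 3. The server looks for a unique point $\hat{\mathbf V}$ of the coset $\sum_k\theta_k$ in the set $\mathbb E[\mathbf V\mid\mathbf Y]+\mathcal R$.
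> 4. It outputs $\mathbb E[\mathbf T\mid\mathbf V=\hat{\mathbf V},\mathbf Y]$. If Step 3 fails, or this estimate has squared norm above $2rKd$, it outputs zero.

The conditional expectations in Steps 3 and 4 are the linear maps of the test system.

When $m>\ell$, some coordinates of $U_k$ are never transmitted, and the server infers their sums from the lattice constraint. Each such sum has variance $K$. This is the source of the penalties in $K$ that appear below for $b<1/2$ and for $1<b<2$.

## III. Distortion Analysis

Throughout, $K\ge2$ and $P,b>0$. Define
$$\kappa(b)=\begin{cases}1-2b,&0<b\le\frac12,\\0,&\frac12\le b<1,\\-1,&b=1,\\1-b,&1<b\le2,\\-1,&b\ge2.\end{cases}\tag{8}$$
Let $D_0=1$ for $b<1$ and $D_0=(1+KP)^{-1}$ for $b\ge1$, and put
$$\overline D=\min\big\{D_0,\ K^{\kappa(b)}(P+1/K)^{-b}\big\}.\tag{9}$$

### A. Achievable Distortion

**Theorem 1.** *For all $K$, $P$ and $b$, we have $D^\star\le\overline D$.*

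*Proof.* See Appendix A.

### B. Converse for Arbitrary Codes

**Theorem 2.** *The distortion $D$ of every code with $n\le bd$ satisfies*
$$D\,(e^5K)^{D}\ge K(1+K^2P)^{-b}.\tag{10}$$
*Suppose further that $K=M^J$ for integers $M\ge2$ and $J\ge1$. Then, for every $L\in\{1,M,M^2,\dots\}$,*
$$\sqrt D\ge(L+P)^{-b/2}-L^{-1/2},\tag{11}$$
$$D\exp\Big(2J\sqrt{MLD}+\frac{bJKP}{L}\Big)\ge K(1+KP)^{-b}.\tag{12}$$

*Proof.* See Appendix B.

By continuity, $D^\star$ satisfies the same inequalities. The choice $M=K$, $J=1$ is always available. The choice $M=2$, combined with (3), gives bounds that are uniform in $K$.

### C. Optimal Distortion

**Theorem 3.** *(a) For every $K\ge2$ and every real $b>0$,*
$$\lim_{P\to\infty}P^b\,D^\star(K,P,b)=K^{\kappa(b)}.\tag{13}$$
*(b) For all $K\ge2$ and $P>0$,*
$$\frac{c_b\,\overline D}{\log^3(2K)}\le D^\star\le\overline D.\tag{14}$$
*The logarithmic factor can be omitted when $b\in[\frac12,1]\cup[2,\infty)$.*

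*Proof.* See Appendix C.

Table I compares (13) with the best choice of $k$ in (4).

**Table I. The high-SNR constant $\lim P^bD^\star$.**

| Bandwidth ratio | Cut-set bound | Exact value | Exact value / cut-set |
|---|---|---|---|
| $0<b\le1/2$ | $K^{-b}$ | $K^{1-2b}$ | $K^{1-b}$ |
| $1/2\le b<1$ | $K^{-b}$ | $1$ | $K^{b}$ |
| $b=1$ | $K^{-1}$ | $K^{-1}$ | $1$ |
| $1<b\le2$ | $K^{-1}$ | $K^{1-b}$ | $K^{2-b}$ |
| $b\ge2$ | $K^{-1}$ | $K^{-1}$ | $1$ |

**Remark 2.** The constant equals $1/K$ at $b=1$, but it tends to $1$ as $b\to1$ from either side. The ratio at which uncoded AirComp operates is therefore a singular point of the problem, already for two devices.

**Remark 3.** The bounds are informative at finite parameters. Take $K=1024$, $P=30$ dB and $b=1/2$. Theorem 1 and (10) give $0.023\le D^\star\le0.032$. The cut-set bound is below $0.001$, and linear encoders have distortion at least $0.5$.

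## IV. Aggregation with Many Devices

### A. Fixed SNR

**Corollary 1.** *Fix $P>0$.*

*(a) If $b<1$, then $D^\star\ge c_b\min\{1,P^{-b}\}$ for all $K\ge2$. If $b\le1/2$, then also*
$$1-2b\le\liminf_{K\to\infty}D^\star\le\limsup_{K\to\infty}D^\star\le1-2b+2bP^{-1/2}.$$

*(b) If $1\le b<2$, then*
$$\frac{(2-b)^3}{800}\le\liminf_{K\to\infty}KPD^\star\le\limsup_{K\to\infty}KPD^\star\le1.$$

*(c) If $b\ge2$, then $(P+1)^{-b}\le KD^\star\le P^{-b}$ for all $K\ge2$.*

**Remark 4.** The distortion $D$ is the aggregation error divided by the sampling variance of the aggregate. It can vanish with the number of devices only if $b\ge1$. In this sense, the $d$ channel uses spent in [1] cannot be reduced by any constant factor. If a relative error of $P^{-1/2}$ is acceptable, $d/2$ channel uses suffice. In the other direction, a large network needs $2d$ channel uses before the error can decay faster than $1/P$.

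### B. Joint Scaling of Devices and SNR

**Corollary 2.** *Let $P=K^\alpha$ with $\alpha>0$. Then*
$$\lim_{K\to\infty}\frac{\log(1/D^\star)}{\log K}=\begin{cases}\max\{0,\ \alpha b-\kappa(b)\},&b<1,\\\max\{1+\alpha,\ \alpha b-\kappa(b)\},&b\ge1.\end{cases}$$
*If $b\le1/(2+\alpha)$, then $D^\star\to1-(2+\alpha)b$.*

Both corollaries are proved in Appendix C.

**Remark 5.** The exponent jumps by one at $b=1$ and then stays constant up to $b=(2+\alpha)/(1+\alpha)$. At $b=1/(2+\alpha)$ we have $\overline D\to1$ but $D^\star\to0$. So for $b<1/2$, the logarithmic factor in (14) cannot be replaced by a constant.

## V. Conclusion

We determined the exact high-SNR distortion of over-the-air aggregation of Gaussian updates, for every number of devices and every bandwidth ratio. At all SNRs, we determined it up to a polylogarithmic factor in the number of devices. The results concern one aggregation step, with equal receive powers and no feedback within that step. They leave open the exact value at finite SNR, unequal channel gains, and codes that span several training rounds.

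## Appendix

Theorem 1 rests on Lemma 1, and Theorem 2 on Lemmas 2 and 3. The lemmas are proved in Appendix D.

### A. Proof of Theorem 1

**Lemma 1.** *If the test system satisfies $h(U\mid A)>h(V\mid Y)$, then*
$$D^\star(K,P,n/d)\le\frac{\operatorname{mmse}(T\mid V,Y)}{Kd}.$$

The zero estimate and the uncoded scheme give $D^\star\le D_0$, which settles $b=1$. Since $D^\star$ is nonincreasing in $b$ and $\kappa$ is continuous away from $1$, it suffices to treat rational $b=n/d\ne1$.

Put $Q=P+1/K$. The entries of $V$ are independent with variance $K$, and
$$h(U\mid A)=\tfrac c2\log(2\pi e)+\tfrac m2\log\delta.$$

*Case $b<1$.* We may assume $K^{\kappa(b)}Q^{-b}<1$. Choose $\delta$ strictly between this number and $1$. Then $Q>1$ and $1/\delta<Q^b<1+KP$, so $0<P_1<P$.

The analog layer and $Z$ together form noise of variance $1+KP_1=1/\delta$, independent of $V$. Given $Y$, each of the first $n$ entries of $V$ therefore has variance
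$$K\cdot\frac{1/\delta}{1+KP}=\frac1{\delta Q}.$$
The other $(d-2n)^+$ entries have variance $K$. The condition of Lemma 1 thus reads
$$\delta^{d-n}>(\delta Q)^{-n}K^{(d-2n)^+},$$
which is our assumption $\delta>K^{\kappa(b)}Q^{-b}$.

Given $(V,Y)$, the first $m$ entries of $T$ have variance $K\delta$. The others have variance $K/(1+KP_1)=K\delta$. Hence $D^\star\le\delta$, and we let $\delta$ decrease to $K^{\kappa(b)}Q^{-b}$.

*Case $b>1$.* Here $\kappa(b)=(2-b)^+-1$. Put $\delta_0=K^{(2-b)^+}Q^{1-b}$. If $\delta_0\ge1$, then $\overline D=D_0$ and there is nothing to prove. Otherwise choose $\delta\in(\delta_0,1)$.

The scaled residual in (7) is standard Gaussian and independent of $U$. Given $Y$, the first $n-d$ entries of $V$ have variance $1/Q$, and the other $(2d-n)^+$ have variance $K$. The condition of Lemma 1 reads
$$\delta^d>Q^{-(n-d)}K^{(2d-n)^+},$$
which is $\delta>\delta_0$.

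The residuals are sent uncoded, so each entry of $T$ has variance $K\delta/(1+KP)$ given $(V,Y)$. Hence $D^\star\le\delta/(KQ)$, and we let $\delta$ decrease to $\delta_0$. ∎

### B. Proof of Theorem 2

Fix a code with distortion $D$, which is positive by (4). Relabel the devices by an independent uniform permutation, and include that permutation in $\omega$. Given $\omega$, the pairs $(A_k,X_k)$ are independent and each $A_k$ is standard Gaussian. All entropies, informations and estimates below are conditional on $\omega$ and averaged over it. Any such quantity attached to a group of devices depends only on the size of the group.

Put $T_k=\sum_{i\le k}A_i$ and $S_k=\sum_{i\le k}X_i$. Let $N_s\sim\mathcal N(0,sI_d)$ and $Z_t\sim\mathcal N(0,tI_n)$ be fresh independent noises. For $s,t>0$, define
$$\begin{aligned}\Phi_k(s,t)&=I(T_k,S_k;\ T_k+N_s,\ S_k+Z_t),\\ \Psi_k(t)&=I(S_k;S_k+Z_t),\\ e_k(t)&=\frac{\operatorname{mmse}(T_k\mid S_k+Z_t)}{kd}.\end{aligned}$$

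**Lemma 2.** *For $1\le k\le K$ and $L\ge1$,*
$$\tfrac d2\log\tfrac1{e_k(t)}\le\Psi_k(t)\le\tfrac n2\log\big(1+\tfrac{kP}t\big),\qquad\Psi_k(t)-\Psi_k(Lt)\le\tfrac n2\log L,\tag{15}$$
$$0\le\Phi_k(s,t)-\tfrac d2\log\big(1+\tfrac ks\big)\le\Psi_k(t),\tag{16}$$
$$0\le\Phi_k(s,t)-\Psi_k(t)\le\tfrac d2\log\big(1+\tfrac{k\,e_k(t)}s\big),\tag{17}$$
$$e_k(t)\le\frac{K/k}{\lfloor K/k\rfloor}\,D\quad\text{whenever }t\le\frac1{\lfloor K/k\rfloor}.\tag{18}$$

The next lemma is the main tool. It compares $Mk$ devices with $k$ devices while rescaling only one of the two noises.

**Lemma 3.** *Let $M\ge2$ be an integer with $Mk\le K$, and let $L\in\{1,M,M^2,\dots\}$. For all $s,t>0$,*
$$\Phi_{Mk}(Ms,t)-\Phi_k(s,t)\ge\Phi_{Mk}(MLs,Lt)-\Phi_k(Ls,Lt),\tag{19}$$
$$\Phi_{Mk}(s,Mt)-\Phi_k(s,t)\ge\Phi_{Mk}(Ls,MLt)-\Phi_k(Ls,Lt).\tag{20}$$

*1) Proof of (10).* Fix $t=1/K$. Put $\Psi_0=0$, $e_k=e_k(t)$ and $\hat T_k=\mathbb E[T_k\mid S_k+Z_t]$. Then $\mathbb E\|\hat T_k\|^2=kd(1-e_k)$.

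The random relabeling gives
$$\mathbb E\langle A_k,\hat T_k\rangle=\tfrac1k\mathbb E\langle T_k,\hat T_k\rangle=d(1-e_k).$$
It follows that $\mathbb E\|A_k-\hat T_k/k\|^2=d(k-1+e_k)/k$. By the Gaussian rate-distortion bound,
$$\Psi_k(t)-\Psi_{k-1}(t)=I(A_k;S_k+Z_t)\ge\frac d2\log\frac k{k-1+e_k}.$$
Summing over $k$ and using (15), we obtain
$$(1+K^2P)^b\ge\frac K{e_1}\prod_{k=2}^K\Big(1+\frac{e_k}{k-1}\Big)^{-1}\ge\frac K{e_1}\exp\Big(-\sum_{k=2}^K\frac{e_k}{k-1}\Big).$$
For $x\ge1$ we have $x/\lfloor x\rfloor\le1+2/x$. So (18) gives $e_1\le D$ and $e_k\le(1+2k/K)D$. The last sum is then at most $(5+\log K)D$, which proves (10).

*2) Proof of (11).* Let $u>0$. Apply (19) with $(s,t)=(ku,1)$ and sum over $k=1,M,\dots,K/M$. Both sides telescope, and rearranging gives
$$\Phi_K(Ku,1)-\Phi_K(KLu,L)\ge\Phi_1(u,1)-\Phi_1(Lu,L).$$
By (17), (15) and $e_K(1)\le D$, the left side is at most
$$\tfrac n2\log L+\tfrac d2\log(1+D/u).$$
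By (16) and (15), the right side is at least
$$\frac d2\log\frac{1+1/u}{1+1/(Lu)}-\frac n2\log\Big(1+\frac PL\Big)\ge\frac d2\log\frac L{1+Lu}-\frac n2\log\Big(1+\frac PL\Big).$$
Since $n\le bd$, these bounds give
$$\frac{(1+D/u)(1+Lu)}L\ge(L+P)^{-b}.$$
For $u=\sqrt{D/L}$, the left side equals $(\sqrt D+L^{-1/2})^2$. This proves (11).

*3) Proof of (12).* For $k\in\{1,M,\dots,K/M\}$, apply (20) with $(s,t)=(ku,k/K)$. Since $Mk$ divides $K$, (18) gives $e_{Mk}(Mk/K)\le D$. By (17), the left side of (20) is at most
$$\Psi_{Mk}(Mk/K)-\Psi_k(k/K)+\tfrac d2\log(1+MD/u).$$
By (16) and (15), its right side is at least
$$\frac d2\log\frac{1+M/(Lu)}{1+1/(Lu)}-\frac n2\log\Big(1+\frac{KP}L\Big)\ge\frac d2\Big(\log\frac M{1+Lu}-\frac{bKP}L\Big).$$
Taking $u=\sqrt{MD/L}$ yields
$$\Psi_{Mk}(Mk/K)-\Psi_k(k/K)\ge\frac d2\Big(\log M-2\sqrt{MLD}-\frac{bKP}L\Big).$$
Sum these $J$ inequalities. The left side becomes $\Psi_K(1)-\Psi_1(1/K)$. By (15) and (18), this is at most $\frac d2\big(b\log(1+KP)+\log D\big)$. Exponentiating proves (12). ∎

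### C. Proofs of Theorem 3 and the Corollaries

*1) Theorem 3(a).* Theorem 1 gives $D^\star\le K^{\kappa(b)}P^{-b}$. For the lower bound, take $M=K$ and $J=1$, and let $L$ be the power of $K$ in $[P^{(1+b)/2},KP^{(1+b)/2})$.

- For $b\le1/2$, use (10) and $D^\star\to0$.
- For $1/2<b<1$, use (11). Here $L=o(P)$ and $L^{-1/2}=o(P^{-b/2})$.
- For $1<b<2$, use (12). Here $LD^\star\to0$ and $P/L\to0$.
- For $b=1$ or $b\ge2$, use (4) with $k=1$.

In each case $\liminf P^bD^\star\ge K^{\kappa(b)}$.

*2) Theorem 3(b).* Put $\widetilde D=\min\{D_0,K^{\kappa(b)}P^{-b}\}$, so that $\widetilde D\ge\overline D$. Rounding $K$ down to a power of two changes $\widetilde D$ by a factor of at most two. By (3), it suffices to prove the lower bound with $\widetilde D$ in place of $\overline D$, for $K=2^J$ and $M=2$. Write $D=D^\star$.

*Case $b<1/2$.* If $D\ge1/(5+\log K)$, the claim follows from $\widetilde D\le1$. Otherwise (10) gives
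$$D\ge e^{-1}K(1+K^2P)^{-b}\ge\widetilde D/(2e).$$

*Case $1/2\le b<1$.* Let $L$ be the smallest power of two that is at least $\max\{P,8^{1/(1-b)}\}$. Then
$$(L+P)^{-b/2}\ge2^{-1/2}L^{-b/2},\qquad L^{-1/2}\le8^{-1/2}L^{-b/2}.$$
By (11), $D\ge L^{-b}/8\ge c_b\min\{1,P^{-b}\}$. This argument is valid for every $b<1$.

*Case $b=1$.* The bound (4) with $k=K$ gives $D\ge D_0$.

*Case $b>1$, $P<1$.* Use (4) with $k=\min\{K,\lceil1/P\rceil\}$. Then $kP\le2$, so $D\ge3^{-b}\min\{1,1/(KP)\}\ge3^{-b}D_0$.

*Case $b\ge2$, $P\ge1$.* The bound (4) with $k=1$ gives $D\ge2^{-b}K^{-1}P^{-b}$.

*Case $1<b<2$, $P\ge1$.* If $D\ge1/(J^3KP)$, the claim follows from $\widetilde D\le1/(KP)$. Otherwise let $L$ be the power of two in $[JKP,2JKP)$. The exponent in (12) is then at most $4+2$, so $D\ge e^{-6}K^{1-b}P^{-b}/4$. ∎

*3) Corollary 1.* The first claim of (a) was proved in the second case above. For $b\le1/2$, taking logarithms in (10) and using $D^\star\le1$ gives $\liminf D^\star\ge1-2b$. For the upper bound, code a fraction of the coordinates approaching $2b$ at ratio $1/2$, and estimate the rest by zero. Part (c) follows from (4) and Theorem 1.

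In (b), the uncoded scheme gives $y:=KPD^\star\le1$. By (3), it suffices to prove the lower bound along $K=2^J$. Put $x=(2-b)/8$, and let $L$ be the power of two in $[KP/x,2KP/x)$. Then (12) and $y\le1$ give
$$J\big(4\sqrt{y/x}+2x\big)\ge\log\big(K^2P(1+KP)^{-b}\big)=(2-b)J\log2-O(1).$$
For large $J$, this implies $4\sqrt{y/x}\ge0.4(2-b)$, that is, $y\ge(2-b)^3/800$. ∎

*4) Corollary 2.* The exponent follows from (14). For $b\le1/(2+\alpha)$, taking logarithms in (10) gives $\liminf D^\star\ge1-(2+\alpha)b$.

Conversely, choose a rational $x\in(2b,(2+\alpha)b)$. Code a fraction $x$ of the coordinates at ratio $b/x$, which lies in $(1/(2+\alpha),1/2)$. By Theorem 1, their distortion tends to zero. Hence $\limsup D^\star\le1-x$, and we let $x$ increase to $(2+\alpha)b$. ∎

### D. Proofs of the Lemmas

*1) Proof of Lemma 1.* By scaling $X$ down slightly and using continuity, we may assume $\mathbb E\|X\|^2<nP$. Put
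$$W=U-\mathbb E[U\mid A],\qquad R=V-\mathbb E[V\mid Y].$$
Both are nondegenerate Gaussian vectors, and $W$ is independent of $A$. Define
$$4\eta=h(W)-h(R)>0,\qquad v=e^{r(h(R)+2\eta)}=e^{r(h(W)-2\eta)}.$$

We use Siegel's mean value theorem [23]. In every dimension at least two, there is a random lattice $\Lambda$ of covolume $v$ such that every nonnegative integrable $f$ satisfies
$$\mathbb E\sum_{\lambda\in\Lambda\setminus\{0\}}f(\lambda)=\frac1v\int f.$$

*The cosets are nearly uniform.* Let $g$ be the density of $\mathbf W$ conditioned on the event $p_{\mathbf W}(\mathbf W)\le e^{-r(h(W)-\eta)}$. By the law of large numbers, this event has probability tending to one. The $\chi^2$-divergence of $g\bmod\Lambda$ from the uniform law is
$$v\sum_{\lambda\in\Lambda}\int g(w)g(w+\lambda)\,dw-1.$$
By Siegel's theorem, its mean is $v\int g^2\le v\sup g$, which is at most $2e^{-r\eta}$ for large $r$. So the total variation distance $\varepsilon_1$ between $\mathbf W\bmod\Lambda$ and the uniform law has mean tending to zero.

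*The sum is decodable.* Let $\mathcal R=\{x:p_{\mathbf R}(x)\ge e^{-r(h(R)+\eta)}\}$. Then $\Pr(\mathbf R\in\mathcal R)\to1$, and $\mathcal R$ has volume at most $ve^{-r\eta}$. Let $\varepsilon_2$ be the probability that $\mathbf R+\lambda\in\mathcal R$ for some nonzero $\lambda\in\Lambda$. By Siegel's theorem, its mean is at most $e^{-r\eta}$. We can therefore fix lattices for which $\varepsilon_1+\varepsilon_2\to0$.

*Comparison with the code.* In the test system, define $\theta_k=\mathbf U_k\bmod\Lambda$. Then $\mathbf V$ lies in the coset $\sum_k\theta_k$, and Step 3 recovers it with probability tending to one. By the law of large numbers, the norm tests in Steps 2 and 4 also pass with probability tending to one.

Given $\mathbf A_k$, this $\theta_k$ is distributed as a translate of $\mathbf W\bmod\Lambda$. Algorithm 1 replaces it by a uniform coset and keeps the conditional law of $\mathbf U_k$ given $(\mathbf A_k,\theta_k)$. The two systems can thus be coupled to agree except with probability at most $K\varepsilon_1$.

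Outside an event $\mathcal E$ of vanishing probability, the error of the code equals the error of the optimal test-system estimate. The output is bounded by $\sqrt{2rKd}$ and $\mathbf T$ is Gaussian, so $\mathbb E\|\mathbf T-\hat{\mathbf T}\|^4=O(r^2)$. By the Cauchy–Schwarz inequality, $\mathcal E$ contributes $o(r)$ to the squared error. The total is at most $r\operatorname{mmse}(T\mid V,Y)+o(r)$. ∎

*2) Proof of Lemma 2.* The lower bound in (15) follows from data processing and the Gaussian rate-distortion bound. Given $\omega$, the variances of the $X_i$ add. The Gaussian maximum entropy bound and Jensen's inequality then give the upper bound. The last part of (15) follows from $h(S_k+Z_{Lt})\ge h(S_k+Z_t)$.

Next, write
$$\Phi_k(s,t)=h(T_k+N_s,\,S_k+Z_t)-h(N_s)-h(Z_t).$$
Discarding one of the two observations gives the lower bounds in (16) and (17). Subadditivity of entropy gives the upper bound in (16). For the upper bound in (17), use
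$$h(T_k+N_s\mid S_k+Z_t)\le\tfrac d2\log\big(2\pi e\,(s+k\,e_k(t))\big).$$

For (18), let $q=\lfloor K/k\rfloor$ and form $q$ disjoint groups of $k$ devices. Write $Z$ as a sum of $q$ independent noises of variance $1/q$, one for each group. Reveal each group's noisy sum and the updates of all remaining devices. This information determines $Y$. The groups are independent given $\omega$, so the resulting minimum error in $T$ is $qkd\,e_k(1/q)$. This is at most $KdD$. Finally, $e_k(t)$ is nondecreasing in $t$. ∎

*3) Proof of Lemma 3.* We first show that, for $s\le s'$ and $t\le t'$,
$$\Phi_{Mk}(s,t)-\Phi_{Mk}(s',t')\ge\Phi_k(s,t)-\Phi_k(s',t'),\tag{21}$$
$$\Phi_{Mk}(Ms,Mt)-\Phi_{Mk}(Ms',Mt')\ge\Phi_k(s,t)-\Phi_k(s',t').\tag{22}$$
Split the first $Mk$ devices into $M$ groups of size $k$. Let $B_i\in\mathbb R^{d+n}$ be the sum of the pairs $(A_j,X_j)$ over group $i$. The $B_i$ are independent given $\omega$.

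For (21), put $B'=B_2+\dots+B_M$. Then
$$\Phi_{Mk}(s,t)-\Phi_k(s,t)=I\big(B';\,B_1+B'+(N_s,Z_t)\big).$$
By data processing, this is nonincreasing in both $s$ and $t$, which is (21).

For (22), fix $\omega$ and let $C_i$ be $B_i$ plus its own independent copy of $(N_s,Z_t)$. Then $C=\sum_iC_i$ contains noise of variances $(Ms,Mt)$. Let $\xi_i$ and $\xi$ be the first $d$ coordinates of the scores $\nabla\log p$ of $C_i$ and $C$.

Differentiating the convolution gives $\xi=\mathbb E[\xi_i\mid C]$ for each $i$. The $\xi_i$ are independent and have mean zero. Averaging over $i$ gives the Blachman–Stam bound
$$\mathbb E\|\xi\|^2\le\frac1{M^2}\sum_i\mathbb E\|\xi_i\|^2.$$
By de Bruijn's identity [20], $\partial_sh(C_i)=\frac12\mathbb E\|\xi_i\|^2$ and $\partial_sh(C)=\frac M2\mathbb E\|\xi\|^2$. Hence $h(C)-\frac1M\sum_ih(C_i)$ is nonincreasing in $s$. The same argument on the last $n$ coordinates shows that it is nonincreasing in $t$. Its average over $\omega$ is
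$$\Phi_{Mk}(Ms,Mt)-\Phi_k(s,t)+\tfrac{d+n}2\log M,$$
which proves (22).

Now apply (21) to a step in the channel noise, and (22) to a step in the source noise:
$$\Phi_{Mk}(Ms,t)-\Phi_{Mk}(Ms,Mt)\ge\Phi_k(Ms,t)-\Phi_k(Ms,Mt),$$
$$\Phi_{Mk}(Ms,Mt)-\Phi_{Mk}(M^2s,Mt)\ge\Phi_k(s,t)-\Phi_k(Ms,t).$$
On adding these, the intermediate terms cancel on both sides, and the result is (19) with $L=M$. Iterating gives (19) for every power of $M$. Since (21) and (22) are symmetric in the two noises, exchanging their roles proves (20). ∎
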